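# THE QUANTIFIER ACTS ALONE: TIGHT SAMPLE BOUNDS FOR EF1 AND EFX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

EF1 forgives envy that disappears when *some* good is removed from the envied bundle. EFX forgives only envy that disappears when *any* good is removed. Under noisy observations, their sample complexities have been separated when part of the allocation is fixed in advance. We show that ordinary fair division already separates them, exponentially in the number $m$ of goods and polynomially in the tolerance $\varepsilon$. For two agents with monotone valuations, $\varepsilon$-EF1 costs $\log m/\varepsilon^2$ observations up to a factor $\log\log m$, while $\varepsilon$-EFX costs $\widetilde\Theta(m/\varepsilon^3)$. The EFX bound is also tight for $n\le m/2$ identical agents. For $n$ agents with different valuations, $\varepsilon$-EF1 costs $\widetilde\Theta(n/\varepsilon^2)$ in the additive case, for small $\varepsilon$ and large $m$. In the monotone case it costs $n^2+n\log m$ at every small fixed $\varepsilon$, up to factors polynomial in $\log n$ and $\log\log m$. In this last case a factor $1/\varepsilon$ remains between our bounds.

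## 1 INTRODUCTION

Indivisible goods cannot always be divided without envy, and two weaker guarantees have become standard. *Envy-freeness up to one item* (EF1) lets us choose which good to remove from an envied bundle (Lipton et al., 2004; Budish, 2011). *Envy-freeness up to any item* (EFX) requires every choice to work (Caragiannis et al., 2019). EF1 allocations exist for all monotone valuations. EFX allocations exist for two agents and for identical agents (Plaut & Roughgarden, 2020), but can fail to exist for three different agents (Mackenzie & Suzuki, 2026).

Much is known when values can be queried exactly. Two agents reach EF1 with $O(\log m)$ queries (Oh et al., 2021), whereas EFX takes exponentially many (Plaut & Roughgarden, 2020). Bounds polylogarithmic in $m$ now cover EF1 for three monotone agents, for identical monotone agents (Yamagata & Sumita, 2026), and for additive agents (Lin et al., 2026; Dupré la Tour & Igarashi, 2026).

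Less is known under noise. Li et al. (2026) study envy-freeness for two additive agents with noisy queries to single goods. Anonymous (2027) introduced the model used here, in which whole bundles are observed and fairness is relaxed by an additive $\varepsilon$. The relaxation removes the exponential cost of EFX: that paper obtains $\widetilde O(m/\varepsilon^3)$ observations for $\varepsilon$-EFX with two agents, and $\widetilde O(nm/\varepsilon^2)$ for $\varepsilon$-EF1. Its separation of the notions uses a fixed initial allocation. It asks whether the EF1 bound is tight (Open Problem G.1), and whether the extra factor $1/\varepsilon$ for EFX is real (Open Problem G.5). We answer both questions.

**Contributions.**

1. **A cubic barrier for EFX.** Two identical subadditive agents need $\widetilde\Omega(m/\varepsilon^3)$ observations, with nothing fixed in advance (Thm. 3.1). The algorithm of Anonymous (2027) is therefore optimal up to logarithms. We also match the bound for $n$ identical agents (Prop. 3.4).
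2. **EF1 from few observations.** Every deterministic query algorithm for monotone valuations can be run on noisy observations, with no robustness hypothesis (Thm. 4.1). For $n$ agents, about $(n^2+n\log m)/\varepsilon^3$ observations suffice with monotone valuations, and $\widetilde O(n/\varepsilon^2)$ with additive ones (Thms. 4.3 and 4.4).
3. **Lower bounds for EF1.** Randomized algorithms need $\Omega(n^2/\varepsilon^2)$ observations for coverage valuations, $\Omega(n/\varepsilon^2)$ for additive valuations, and $\Omega(n\log(m/n)/\varepsilon^2)$ for identical monotone valuations (Thms. 5.1 and 5.3). Thus $nm/\varepsilon^2$ is the right order at $m=2n$, and is not once $m$ is much larger than $n/\varepsilon$.

**Earlier ideas.** The correspondence between EFX and local search is due to Plaut & Roughgarden (2020). Hidden chains are a familiar source of lower bounds in local search (Aaronson, 2006) and stochastic optimization (Arjevani et al., 2023). Binary search inside envy-cycle elimination comes from Oh et al. (2021), who obtain $O(n^3k\log m)$ exact queries for valuations taking $k$ values. Quadratic dependence on $n$ appears in the noiseless adversary arguments of Suksompong (2026) for EF1 and Cui et al. (2026) for EFX. The quantity $n\log(m/n)$ appears in the communication bound of Feige (2025). Our EF1 lower bounds show that noise multiplies these costs by $\varepsilon^{-2}$.

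## 2 THE MODEL

**Allocations.** There are $n\ge2$ agents and a set $R$ of $m\ge n$ goods. Each valuation $v_i:2^R\to[0,1]$ is monotone, with $v_i(\emptyset)=0$. An allocation partitions $R$ into bundles $B_1,\dots,B_n$. It is $\varepsilon$-EF1 if, for all $i,j$ with $B_j\ne\emptyset$,
$$v_i(B_i)\ge v_i(B_j\setminus\{g\})-\varepsilon$$
for some $g\in B_j$. It is $\varepsilon$-EFX if this holds for every $g\in B_j$. A *coverage* valuation is a nonnegative combination of functions $S\mapsto\mathbf 1[S\cap A\ne\emptyset]$.

Deleting goods that no valuation depends on preserves both notions. A lower bound therefore extends to larger $m$ by padding.

**Observations.** An observation of $(i,S)$ is an independent random variable in $[0,1]$ with mean $v_i(S)$. Algorithms may be adaptive and randomized, and must succeed with probability $2/3$. We count observations in the worst case. All our lower bounds use Bernoulli observations, together with the chain rule for divergence and the inequality
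$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}.\tag{1}$$
Logarithms are natural, a tilde hides factors polylogarithmic in $n,m,1/\varepsilon$, and $C$ denotes a sufficiently large absolute constant.

**Tests.** Fix an accuracy $\eta$. A *test* of $v(S)$ at threshold $x$ says yes only if $v(S)\ge x$, and says no only if $v(S)<x+\eta$. By Hoeffding's inequality, $N\ge2$ adaptive tests can be implemented with $O(N\eta^{-2}\log N)$ observations and total error probability $1/6$.

Given a chain $S_0\subset\dots\subset S_r$ with $v(S_r)\ge x$, binary search uses $O(\log m)$ tests to find $t$ such that
$$v(S_t)\ge x,\qquad\text{and either } t=0\text{ or } v(S_{t-1})<x+\eta.\tag{2}$$

## 3 A CUBIC BARRIER FOR EFX

Local search for EFX climbs $1/\varepsilon$ levels. At each level it may examine $m$ goods, at a price of $1/\varepsilon^2$ observations each. No algorithm can avoid the product of these three costs.

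**Theorem 3.1 (Cubic Barrier).** *Let $\varepsilon\le1/C$ and $k=m-n+1\ge C\log^2(1/\varepsilon)$. Put $\kappa=1+\log(1/\varepsilon)/\log k$. Finding an $\varepsilon$-EFX allocation for $n$ agents with identical monotone subadditive valuations requires*
$$\Omega\!\left(\frac{k}{\kappa^3\varepsilon^3}\right)$$
*observations.*

For $m\ge2n$ this is $\widetilde\Omega(m/\varepsilon^3)$. If also $m\ge\varepsilon^{-\beta}$ for a constant $\beta>0$, no logarithm is lost.

A single hidden ascending path would not prove the theorem. Its later points would stand far above their surroundings, so a few observations would recognize each of them. In our family the next step always has about $k$ competitors of almost the same value.

**The hard family.** Take $n=2$ for now, and set
$$c=\lceil10\kappa\rceil,\qquad h=k-2c-1,\qquad\gamma=2\varepsilon,\qquad L=\lfloor1/(16c\gamma)\rfloor.$$
The hypotheses give $(2c+1)^2\le k$ and $L=\Omega(1/(c\varepsilon))$.

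There is a set $H$ of $k$ *ordinary* goods of weight 1, and one *hub* of weight $h-2c$. The total weight is $2h+1$. Call a bundle *critical* if its weight is exactly $h$. Each critical bundle has a *label* $U\subseteq H$, and has one of two forms:

- the hub together with $U$, where $|U|=2c$;
- $H\setminus U$, where $|U|=2c+1$.

Draw independent uniform $c$-subsets $Z_1,\dots,Z_L$ of $H$, and put $Z_0=Z_{L+1}=\emptyset$. For a label $U$, define
$$b(U)=\max\{b\le L:Z_b\subseteq U\},\qquad
\Gamma(U)=2c\,b(U)+2|U\cap Z_{b(U)+1}|+\mathbf 1[|U|=2c].\tag{3}$$
Then $0\le\Gamma\le2cL+1$. The common valuation of a nonempty bundle is
$$v(S)=\begin{cases}1/2&\text{if $S$ has weight less than }h,\\ 1/2+\gamma\,\Gamma(U)&\text{if $S$ is critical with label }U,\\ 1&\text{if $S$ has weight greater than }h.\end{cases}$$
Critical values lie in $[1/2,3/4]$, so $v$ is monotone. All nonempty bundles have value in $[1/2,1]$, so $v$ is subadditive.

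A label containing $Z_b$ gives a weak signal about $Z_{b+1}$. Labels are small, so each observation probes only a few candidates. The first lemma says that an algorithm must reach the last set.

**Lemma 3.2 (Recovery).** *In every $\varepsilon$-EFX allocation, the lighter bundle is critical and its label contains $Z_L$.*

*Proof.* If the lighter bundle has weight below $h$, the heavier has weight at least $h+2$. It still has value 1 after losing an ordinary good, which violates $\varepsilon$-EFX. So the lighter bundle is critical. Let $U$ be its label, and suppose $b=b(U)<L$.

If $|U|=2c$, choose $g\in Z_{b+1}\setminus U$. Removing $g$ from the heavier bundle leaves the critical bundle labeled $U\cup\{g\}$. If $b(\cdot)$ is unchanged, $\Gamma$ rises by 1. Otherwise $\Gamma$ goes from at most $2c(b+1)-1$ to at least $2c(b+1)$.

If $|U|=2c+1$, choose $g\in U\setminus(Z_b\cup Z_{b+1})$. Removing $g$ from the heavier bundle leaves the critical bundle labeled $U\setminus\{g\}$, and $\Gamma$ rises by 1.

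In both cases the remaining envy is at least $\gamma>\varepsilon$. □

Observations of noncritical bundles do not depend on the hidden sets, so an algorithm can simulate them itself. After fixing its randomness, we may assume that it is deterministic and observes labels $U_1,\dots,U_T$. Let $U_{T+1}$ be the label of its lighter output bundle, or a fixed label if that bundle is not critical. Put
$$\tau_b=\min\{t:b(U_t)\ge b\},\qquad D=\left\lfloor\frac{k}{10^5c^2\gamma^2}\right\rfloor,$$
with $\min\emptyset=\infty$. Call stage $b$ *fast* if $\tau_{b+1}\le T+1$ and $\tau_{b+1}-\tau_b\le D$.

**Lemma 3.3 (Slow Progress).** *If $T\le DL/2$, each stage $b\in\{0,\dots,L-1\}$ is fast with probability at most $1/10$.*

The proof is in Appx. A.

*Proof of Thm. 3.1.* Suppose $T\le DL/2$. By Lem. 3.2, success implies $\tau_L\le T+1$. Since $\tau_0=1$, at least $L/2$ stages must then be fast. By Lem. 3.3 and Markov's inequality, this has probability at most $1/5$. Hence a correct algorithm has $T>DL/2=\Omega(k/(c^3\varepsilon^3))$.

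For $n>2$, add $n-2$ *large* goods, and give value 1 to every bundle containing one. At least two bundles contain no large good, and at most one of those has weight above $h$. Some agent therefore has value at most $3/4$. In an $\varepsilon$-EFX allocation, each large good must then be alone in its bundle. The other two bundles solve the two-agent instance. □

### 3.1 The Bound Is Tight

For two agents with arbitrary monotone valuations, Anonymous (2027, Thm. 4.3) uses $O(m\varepsilon^{-3}\log(m/\varepsilon))$ observations. For identical agents we trim bundles to minimal sets, in the manner of Chaudhury et al. (2021).

**Proposition 3.4 (Matching Upper Bound).** *For any number of agents with identical monotone valuations, $\widetilde O(m/\varepsilon^3)$ observations suffice for $\varepsilon$-EFX.*

*Proof.* Put $\eta=\varepsilon/3$. To *trim* a set $S$ with $v(S)\ge x$, keep a set $K$, initially empty, and a list $Q$, initially $S$. Apply (2) to the unions of $K$ with the prefixes of $Q$. If $t=0$, return $K$. Otherwise move the $t$th good into $K$, cut $Q$ to its first $t-1$ goods, and repeat. By monotonicity, the result satisfies
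$$v(K)\ge x,\qquad v(K\setminus\{g\})<x+\eta\quad\text{for all }g\in K.$$
Trimming takes $O((|K|+1)\log m)$ tests.

Start from any allocation, and run rounds $x=\eta,2\eta,\dots$. Each round begins with every bundle worth at least $x-\eta$.

1. Test all bundles at $x$. Trim those that pass, putting the discarded goods into a pool.
2. For each bundle that failed, test its union with the pool. On yes, replace the bundle by the trimmed union and leave the surplus in the pool. On no, add the whole pool to this bundle and halt.
3. If the round has not halted, add the pool to any bundle.

The algorithm halts by the first round with $x>1$. At that point every bundle is worth at least $x-\eta$, and is worth less than $x+\eta$ after any removal. The trimmed sets of one round are disjoint, so a round uses $O(m\log m)$ tests. □

### 3.2 Where the Barrier Stops

Submodularity removes the linear dependence on $m$, but the cubic dependence on $1/\varepsilon$ survives.

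**Proposition 3.5 (Submodular Valuations).** *For two agents with monotone submodular valuations, $\widetilde O(\varepsilon^{-4})$ observations suffice for $\varepsilon$-EFX. If $\varepsilon\le1/C$ and $m\ge2C\log^2(1/\varepsilon)$, then $\Omega(\varepsilon^{-3}/\log^5(1/\varepsilon))$ are necessary.*

The proof is in Appx. A.

## 4 LEARNING EF1 ALLOCATIONS

### 4.1 Every Deterministic Oracle Algorithm Transfers

Estimates of a monotone function need not be monotone. For this reason the transfer principle of Anonymous (2027) assumes a robust algorithm. That assumption can be dropped by repairing the estimates as they arrive, in the spirit of online reconstruction (Ailon et al., 2008).

**Theorem 4.1 (Transfer without Robustness).** *Let $\mathcal F$ be EF1 or EFX. Suppose a deterministic algorithm finds an $s$-$\mathcal F$ allocation for every monotone profile using at most $N\ge2$ exact value queries. Then $O(N\eta^{-2}\log N)$ observations suffice for $(s+2\eta)$-$\mathcal F$. The same holds within the class of identical monotone profiles.*

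*Proof.* Estimate each newly requested value to within $\eta$, and consider a run in which all estimates are accurate. Fix a valuation $v$, and write $a(S)$ for the answers given, starting with $a(\emptyset)=0$. Answer a new query $S$ by projecting its estimate onto
$$\Big[\max_{A\subseteq S}a(A),\ \min\big(1,\min_{A\supseteq S}a(A)\big)\Big],$$
where $A$ ranges over sets already answered. Inductively, this interval is nonempty, its left end is at most $v(S)+\eta$, and its right end is at least $v(S)-\eta$. So the answers stay monotone and $\eta$-accurate.

At any time, the function
$$v'(S)=\max\Big(v(S)-\eta,\ \max_{A\subseteq S}a(A)\Big)$$
is a monotone valuation that agrees with all answers and is within $\eta$ of $v$ everywhere. The run is thus a valid run on the profile $v'$. It ends within $N$ queries, and its output is $(s+2\eta)$-$\mathcal F$ for the true profile. □

Exact EF1 takes $O(\log m)$ queries for two monotone agents (Oh et al., 2021, Thm. 3.1). It takes $O(n\log n\log(2+m/n))$ comparisons, each implementable by two value queries, for identical monotone agents (Yamagata & Sumita, 2026, Thm. 3.1).

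**Corollary 4.2.** *For $\varepsilon$-EF1 with monotone valuations, $O(\varepsilon^{-2}\log m\log\log(4m))$ observations suffice for two agents, and $\widetilde O(n/\varepsilon^2)$ suffice for $n$ identical agents.*

### 4.2 Any Number of Monotone Agents

Maintaining the whole envy graph is expensive, because one agent's improvement can erase $n$ edges. We maintain only a path.

**Theorem 4.3 (EF1, Monotone Valuations).** *An $\varepsilon$-EF1 allocation can be found with $O(N\varepsilon^{-2}\log N)$ observations, where $N=(n^2+n\log n\log m)/\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/3$. Each agent has a bundle, initially empty, and a level $y_i$, initially 0. The unallocated goods form an ordered pool. We also keep a stack $i_1,\dots,i_r$ of distinct agents, with three invariants:

(a) $v_i(B_i)\ge y_i$ for all $i$.

(b) Every nonempty bundle $B$ has a good $g$ such that $v_i(B\setminus\{g\})<y_i+3\eta$ for all $i$.

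(c) $v_{i_q}(B_{i_{q-1}})\ge y_{i_q}+\eta$ for $1<q\le r$.

When all goods are allocated, (a) and (b) give $\varepsilon$-EF1.

*The search.* If the stack is empty, push any agent. Let $S_t$ be the top ag's bundle together with the first $t$ of the $p$ pool goods. Start with $t=p+1$ and with all agents as candidates. While $t>0$:

1. Test $v_i(S_{t-1})$ at $y_i+2\eta$ for each candidate $i$, and discard those that fail. Stop if none remain.
2. Choose a uniformly random candidate $i$ as *pivot*. Apply (2) to $S_0,\dots,S_{t-1}$ for $v_i$ at threshold $y_i+\eta$, and replace $t$ by the result.

At the end, either $t=0$ or $v_j(S_{t-1})<y_j+3\eta$ for every agent $j$.

*The update.* If no pivot was chosen, add the whole pool to the top bundle and halt. Otherwise replace the top bundle by $S_t$. Both operations preserve (b). The last pivot $i$ satisfies $v_i(S_t)\ge y_i+\eta$.

If $i$ is not on the stack, push it. If $i=i_s$, give the top bundle to $i_s$, and simultaneously give $B_{i_{q-1}}$ to $i_q$ for $s<q\le r$. Raise the levels of $i_s,\dots,i_r$ by $\eta$ and pop them. All invariants are preserved.

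*The count.* Levels never exceed 1, so there are at most $n/\eta$ pops and $n/\eta+n$ pushes. Hence there are $O(n/\eta)$ searches.

Within a search, let $t_i$ be the first index with $v_i(S_{t_i})\ge y_i+2\eta$. By (2), pivot $i$ produces $t\le t_i$. A candidate $j$ that passes the next test has $t_j\le t-1<t_i$. Each pivot therefore eliminates at least half of the candidates in expectation, and a search uses $O(n+\log n\log m)$ tests in expectation.

Abort after six times the resulting bound on the expected total. Aborting and test errors each cost probability at most $1/6$. □

### 4.3 Additive Agents

Small bundles have small variance, because a variable in $[0,1]$ has variance at most its mean. For additive valuations this makes all prefixes of a fixed order cheap to learn together.

**Theorem 4.4 (EF1, Additive Valuations).** *For additive valuations, $O(n\varepsilon^{-2}\log^4m)$ observations suffice for $\varepsilon$-EF1.*

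The proof is in Appx. B. It ends with an exhaustive search, so it bounds observations and not running time.

## 5 LOWER BOUNDS FOR EF1

**Theorem 5.1 (The Cost of Many Agents).** *Let $n\ge C$ and $\varepsilon\le1/C$. Finding an $\varepsilon$-EF1 allocation requires:*

1. *$\Omega(n^2/\varepsilon^2)$ observations for coverage valuations, if $m\ge2n$;*
2. *$\Omega(n/\varepsilon^2)$ observations for additive valuations, if $\varepsilon\le1/(16n)$ and $m\ge1/(8\varepsilon)$.*

**The hard families.** Fix $\lambda=2000$. Each agent $i$ independently draws a uniform tuple $X_i\in R^\lambda$ of *favorites*. Let $z_i(S)$ count the coordinates of $X_i$ that lie in $S$. By padding, we may take $m=ns$, with $s\ge2$ as follows.

For coverage valuations, take $s=2$ and $\theta=1-1/(2\lambda)$, and set
$$v_i(S)=\tfrac12\mathbf 1[S\ne\emptyset]+16\lambda\varepsilon\Big(1-\theta^{|S|}\big(1-z_i(S)/\lambda\big)\Big).\tag{4}$$
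The large parenthesis is the probability that $S$ meets a certain random set. That set contains a uniformly chosen coordinate of $X_i$, and also contains each good independently with probability $1-\theta$. So (4) is a coverage valuation.

For additive valuations, take $s=\lfloor1/(8\varepsilon n)\rfloor$ and
$$v_i(S)=2\varepsilon|S|+4\varepsilon z_i(S).\tag{5}$$

One removal can hide one favorite, but not two. A balanced allocation puts two favorites of a given agent together with probability about $\lambda^2/n$. To prevent this for everyone, an algorithm must learn something about a constant fraction of the agents.

Both families have the form $v_i(S)=\phi(|S|)+\psi(|S|)z_i(S)$, with $\psi\ge0$ and $v_i\le3/4$. Define
$$\chi=\max_{1\le j\le m}\frac{4j\,\psi(j)^2}{m\,\phi(j)}.$$
For (4), $\chi=O(\varepsilon^2/n)$, since $j\theta^{2j}$ is bounded. For (5), $\chi=32\varepsilon/m=O(\varepsilon^2)$.

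At the end of a run, call agent $i$ *unexplored* if some set $Q_i$ of at least $(1-\frac1{10\lambda})m$ goods has the following property: every tuple in $Q_i^\lambda$ retains at least one sixth of its prior probability under the posterior of $X_i$.

**Lemma 5.2 (Most Agents Stay Unexplored).** *There is a constant $c_0>0$ such that, for any deterministic algorithm with at most $c_0n/\chi$ observations, all but $n/(6\lambda)$ agents are unexplored with probability at least $2/3$.*

The proof is in Appx. C.

*Proof of Thm. 5.1.* Fix the algorithm's randomness, and suppose it uses at most $c_0n/\chi$ observations. Consider a transcript satisfying the conclusion of Lem. 5.2. Call agent $i$ *small* if $|B_i|\le s$.

*Many agents are small.* In (4), at least $n/3$ are. In (5), $\varepsilon$-EF1 is possible only if bundle sizes differ by at most $2\lambda+1$, and then at least $n/(2\lambda+2)$ agents are small. So we may assume that at least $n/(6\lambda)$ agents are both small and unexplored. Fix one such agent $i$, and put $Q=Q_i\setminus B_i$. Then $|Q|\ge(1-\frac1{5\lambda})m$.

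*What causes a violation.* If $X_i\in Q^\lambda$, then $B_i$ contains no favorite. Agent $i$ then has envy at least $2\varepsilon$, after every removal, toward:

- any bundle of size at least $s+2$;
- any bundle of size at least $s$ that contains two distinct favorites.

For (5) this is immediate. For (4), use $1-1/\lambda\le\theta^2$ and $16\lambda(\theta^2-\theta^3)\ge2$.

*The probability of a violation.* If some bundle has size at least $s+2$, all of $Q^\lambda$ causes a violation. This set has prior probability at least $4/5$.

Otherwise at least $n/2$ bundles have size $s$ or $s+1$. They contain at least $ns^2/4$ ordered pairs of distinct goods sharing a bundle. At most $2sm/(5\lambda)$ of these pairs use a good outside $Q$. So, for any two specified coordinates, the prior probability that $X_i\in Q^\lambda$ and that those coordinates form such a pair is at least $\frac45\cdot\frac1{5n}$. Any two of these events intersect with probability at most $1/n^2$. Their union therefore has probability at least
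$$\binom\lambda2\frac4{25n}-\frac{\lambda^4}{n^2}\ge\frac{\lambda^2}{20n}.$$

In either case, agent $i$ has a violation with posterior probability at least $\lambda^2/(120n)$. The likelihood of a transcript factors over agents, so the $X_i$ remain independent under the posterior. The conditional success probability is thus at most $e^{-\lambda/720}<1/10$. The overall success probability is below $1/3+1/10$. □

The logarithm of $m$ is needed too, even when the agents agree.

**Theorem 5.3 (The Cost of Many Goods).** *For $n\ge2$, $m\ge Cn$ and $\varepsilon\le1/4$, finding an $\varepsilon$-EF1 allocation for identical monotone valuations requires $\Omega(n\log(m/n)/\varepsilon^2)$ observations.*

The proof is in Appx. C.

## 6 THE SAMPLE COMPLEXITY LANDSCAPE

Table 1 gathers the bounds. Each lower bound holds in the parameter range of its theorem.

**Table 1:** Observations needed when nothing is fixed in advance.

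| Notion | Agents and valuations | Upper | Lower |
|---|---|---|---|
| $\varepsilon$-EFX | two, monotone | $\widetilde O(m/\varepsilon^3)$ (Anonymous, 2027) | $\widetilde\Omega(m/\varepsilon^3)$ |
| $\varepsilon$-EFX | $n\le m/2$, identical monotone | $\widetilde O(m/\varepsilon^3)$ | $\widetilde\Omega(m/\varepsilon^3)$ |
| $\varepsilon$-EFX | two, submodular | $\widetilde O(1/\varepsilon^4)$ | $\widetilde\Omega(1/\varepsilon^3)$ |
| $\varepsilon$-EF1 | two, monotone | $O(\log m\log\log m/\varepsilon^2)$ | $\Omega(\log m/\varepsilon^2)$ |
| $\varepsilon$-EF1 | $n$, identical monotone | $\widetilde O(n/\varepsilon^2)$ | $\Omega(n\log(m/n)/\varepsilon^2)$ |
| $\varepsilon$-EF1 | $n$, additive | $\widetilde O(n/\varepsilon^2)$ | $\Omega(n/\varepsilon^2)$ |
| $\varepsilon$-EF1 | $n$, monotone | $\widetilde O(n^2/\varepsilon^3)$ | $\Omega((n^2+n\log m)/\varepsilon^2)$ |

## 7 CONCLUSION

The quantifier separates EF1 from EFX under noise without a fixed allocation. For two monotone agents it changes $\log m$ to $m$ and $\varepsilon^{-2}$ to $\varepsilon^{-3}$, and neither change can be avoided. EF1 needs one good whose removal ends the envy, and binary search finds one. EFX must keep finding goods whose removal does not, and each repair can create another.

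Two rows of Table 1 leave a factor $1/\varepsilon$ open. We have not shown that $\widetilde O(n^2/\varepsilon^2)$ observations suffice for EF1 with arbitrary monotone valuations. Nor have we determined the exponent of $1/\varepsilon$ for EFX with two submodular agents.

## APPENDIX

## A Omitted Proofs from §3

*Proof of Lem. 3.3.* Condition on $Z_1,\dots,Z_b$. Let $\Gamma^0$ be (3) for the sequence that ends at $Z_b$, and put
$$\Gamma^1(U)=\Gamma^0(U)+2|U\cap Z_{b+1}|\,\mathbf 1[Z_b\subseteq U].$$
Both functions take values in $[0,2cL+1]$. We have $\Gamma(U)=\Gamma^1(U)$ when $b(U)\le b$, and $\Gamma(U)=\Gamma^0(U)$ when $b(U)<b$.

Consider two laws for the later hidden sets and the transcript. Under $\mathbb Q_0$, all observations use $\Gamma^0$ in place of $\Gamma$. Under $\mathbb Q_1$, the $D$ observations beginning with the first label that contains $Z_b$ use $\Gamma^1$, and all others use $\Gamma^0$. Let $E$ be the event that one of $U_1,\dots,U_{T+1}$ contains some $Z_{b'}$ with $b<b'\le L$.

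If stage $b$ is fast, every observation before $\tau_{b+1}$ has the same conditional law in the real run as under $\mathbb Q_1$. Therefore
$$\Pr[\text{stage $b$ is fast}]\le\mathbb Q_1(E).$$

Under $\mathbb Q_0$, the transcript is independent of the later hidden sets. Since $2c+1\le\sqrt k$ and $c\ge10\kappa$,
$$\mathbb Q_0(E)\le(T+1)L\left(\frac{2c+1}k\right)^c\le(T+1)L\,k^{-5}\varepsilon^5\le\frac1{20}.$$
The last step uses $T\le k\varepsilon^{-3}$ and $L\le1/\varepsilon$.

For a fixed label $U$, the variable $|U\cap Z_{b+1}|$ is hypergeometric with mean $\mu\le3c^2/k\le1$. Its second moment is at most $\mu+\mu^2\le6c^2/k$. All Bernoulli means lie in $[1/2,3/4]$, so (1) and the chain rule give
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le D\cdot\frac{16}3\cdot4\gamma^2\cdot\frac{6c^2}k\le0.00128.$$
By Pinsker's inequality, $\mathbb Q_1(E)\le\mathbb Q_0(E)+0.03<1/10$. □

*Proof of Prop. 3.5.* For the upper bound, run Prop. 3.4 on agent 1's valuation $v$. Stop a trim early if $|K|\ge1/\eta$, and return $S'=K\cup Q$. We have $v(S')\ge x$, and $v(S'\setminus\{g\})<x+\eta$ for $g\in K$. Submodularity gives
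$$\sum_{g\in K}\big(v(S')-v(S'\setminus\{g\})\big)\le1,$$
so $v(S')<x+2\eta$. The final partition is therefore $3\eta$-EFX for $v$, and takes $O(\eta^{-2}\log m)$ tests. Agent 2 estimates both bundles to within $\varepsilon/2$ and takes the one with the larger estimate.

For the lower bound, use the family of §3 with $k=\lceil C\log^2(1/\varepsilon)\rceil$. Put $W=2h+1$, and change $L$ to $\lfloor1/(32cW^2\gamma)\rfloor$. Give a nonempty bundle of weight $w$ the value
$$f(w)=\tfrac34-\tfrac14(1-w/W)^2,$$
adding $\gamma\Gamma(U)$ if it is critical with label $U$.

The added term lies in $[0,1/(8W^2)]$. Every increment of $f$ on $\{0,\dots,W\}$ is at least $1/(4W^2)$. The second difference of $f$ along any two goods is at most $-1/(2W^2)$. So the valuation is monotone and submodular, and setting $v(\emptyset)=0$ preserves both properties.

Bundles of weight above $h$ are worth at least $1/(8W^2)>\varepsilon$ more than all others, and critical values remain in $[1/2,3/4]$. Lemmas 3.2 and 3.3 therefore hold with the same proofs. They give a lower bound of $DL/2=\Omega(1/(kc^3\varepsilon^3))$, and $c=O(\log(1/\varepsilon))$. □

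## B Proof of Thm. 4.4

Order the goods, and form a balanced binary tree of intervals with $d=\lceil\log_2m\rceil+1$ levels. Put $\eta=\varepsilon/6$ and $\alpha=\eta/(d+3)$. Fix an agent with valuation $v$.

*One interval.* Let $p=v(I)$, and recall that observations have variance at most $p$. By Bernstein's inequality, $O(\alpha^{-1}\log m)$ observations give an estimate $\tilde p$ with $|\tilde p-p|\le(p+\alpha)/2$. Then $\bar p=2\tilde p+\alpha$ lies in $[p,3p+2\alpha]$. Another $O(\bar p\,\alpha^{-2}\log m)$ observations estimate $p$ to within $\alpha$. With suitable constants, both steps succeed for all agents and all examined intervals with probability at least $2/3$. Assume they do, and abort if the bound below is exceeded.

*All prefixes.* Examine the root. Examine the children of an interval whenever its estimate exceeds $2\alpha$. At each level, $O(1/\alpha)$ disjoint intervals are examined, of total value at most 1. The cost is thus $O(d\alpha^{-2}\log m)=O(\varepsilon^{-2}\log^4m)$ per agent.

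Every prefix is a disjoint union of at most $d$ examined intervals and a remainder of value at most $3\alpha$. Summing estimates gives every prefix value to within $\eta$. Give the empty prefix the estimate 0 and take running maxima. This preserves the error bound, and the increments define a nonnegative additive valuation $\hat v$.

*The allocation.* Igarashi (2023) proves that, for any number of agents with monotone valuations over goods on a path, there is an EF1 allocation in which every bundle is an interval. Find one for the valuations $\hat v_i$. The error is at most $2\eta$ on an interval, and at most $4\eta$ on an interval with one good removed. So the allocation is $6\eta$-EF1 for the true valuations. □

## C Omitted Proofs from §5

*Proof of Lem. 5.2.* We may assume the empty set is never observed. Let $\zeta\le1$ be a small constant, and put $J=\zeta/\chi$. Fix an agent $i$, and stop the run just before it would exceed $J$ observations of $i$.

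Let $\mathbb P$ be the law of the stopped transcript. Let $\mathbb P_i$ be its law when observations of $i$ have mean $\phi(|S|)$ and the other agents are unchanged. Under $\mathbb P_i$, the transcript is independent of $X_i$. Since $\mathbb E\,z_i(S)^2\le\lambda^2|S|/m$ and $v_i(1-v_i)\ge\phi/4$, inequality (1) gives $\mathrm{KL}(\mathbb P_i\|\mathbb P)\le\lambda^2\zeta$. Thus the total variation distance $\Delta$ between these laws is at most $\lambda\sqrt\zeta$.

For the $t$th observation of $i$, on the set $S_t$, put
$$u_t=\begin{cases}\psi(|S_t|)/\phi(|S_t|)&\text{if the outcome is }1,\\-\psi(|S_t|)/(1-\phi(|S_t|))&\text{if the outcome is }0.\end{cases}$$
The likelihood ratio of a tuple $X=(x_1,\dots,x_\lambda)$ against $\mathbb P_i$ is
$$\Lambda_X=\prod_t\big(1+u_tz_X(S_t)\big),$$
where $z_X(S)$ counts its coordinates in $S$. For small $\varepsilon$ we have $\lambda u_t\ge-1/2$. Using $\log(1+w)\ge w-w^2$ for $w\ge-1/2$, and $z_X^2\le\lambda z_X$, we obtain
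$$\log\Lambda_X\ge\sum_{r=1}^\lambda Y_{x_r},\qquad\text{where }Y_x=\sum_{t:\,x\in S_t}(u_t-\lambda u_t^2).\tag{6}$$
This holds for all tuples at once, so it does not matter that the algorithm chooses its bundles after seeing the data.

Under $\mathbb P_i$, the $u_t$ are martingale differences with $\frac{|S_t|}m\,\mathbb E[u_t^2\mid\text{past}]\le\chi$. By Cauchy–Schwarz,
$$\frac1m\sum_x\mathbb E|Y_x|\le\sqrt\zeta+\lambda\zeta.$$
Put $Q_i=\{x:Y_x\ge-1/\lambda\}$. By Markov's inequality, $Q_i$ omits more than $m/(10\lambda)$ goods with $\mathbb P_i$-probability at most $10\lambda^2(\sqrt\zeta+\lambda\zeta)$. Under $\mathbb P$, this probability increases by at most $\Delta$.

The prior average $\bar\Lambda$ of $\Lambda_X$ equals $d\mathbb P/d\mathbb P_i$, so $\mathbb P(\bar\Lambda>2)\le2\Delta$. When $\bar\Lambda\le2$, (6) shows that every $X\in Q_i^\lambda$ has posterior-to-prior ratio
$$\Lambda_X/\bar\Lambda\ge1/(2e)>1/6.$$

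Choose $\zeta$ so that these failure probabilities sum to at most $1/(36\lambda)$, and take $c_0=\zeta/(36\lambda)$. At most $n/(36\lambda)$ agents are observed more than $J$ times. For every other agent, the stopped run is the full run. So the expected number of agents that are not unexplored is at most $n/(18\lambda)$, and Markov's inequality finishes the proof. □

*Proof of Thm. 5.3.* Mark a uniformly random set of $W=\lfloor m/2\rfloor$ goods, and let $w(S)$ count the marked goods in $S$. For nonempty $S$, put
$$v(S)=\tfrac12+2\varepsilon\,\mathbf 1[w(S)>W/n].$$
Some bundle has at most $W/n$ marked goods. Hence $\varepsilon$-EF1 requires $w(B_j)\le\lfloor W/n\rfloor+1$ for every $j$. The shortfalls from this upper bound sum to at most $n$, so at most $4^n$ vectors of counts are acceptable.

Put $\rho=m/n\ge C$, and fix an allocation and an acceptable vector that it can realize. At least $0.9n$ shortfalls are at most 10, so the corresponding bundles have size at least $\rho/4$.

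Generate the marks by independent fair coins conditioned on their total. That total equals $W$ with probability at least $1/(2\sqrt m)$, and every point probability of $\mathrm{Bin}(s,1/2)$ is at most $s^{-1/2}$. The fixed allocation is therefore $\varepsilon$-EF1 with probability at most
$$4^n\cdot2\sqrt m\,(4/\rho)^{0.45n}\le32^n\rho^{-n/5}\le\rho^{-n/10},$$
where we used $\sqrt m\le2^n\rho^{n/4}$.

Compare the real run with one in which nonempty bundles are answered by fair coins. By (1), the joint laws of marks and transcript have divergence at most $16T\varepsilon^2$. The second run succeeds with probability at most $\rho^{-n/10}$, and the first with probability at least $2/3$. Data processing gives
$$16T\varepsilon^2\ge\frac n{15}\log\rho-\log2,$$
which proves the bound. □
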